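# Stalling in the network simplex algorithm under random costs and random arc orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strongly feasible bases keep the network simplex algorithm from cycling, but a careless entering rule can still make exponentially many consecutive degenerate pivots. We determine how much of this stalling survives randomization. Let the network have $n$ nodes and $m$ arcs, with independent costs in $[-1,1]$ whose densities are at most $\phi$. Consider a basic flow, fixed in advance, that has $k$ degenerate arcs and $B$ strongly feasible bases. The longest stall at this flow, over all starting bases and all entering rules, has expected length $O(\phi mnk\,2^{\sqrt{2\log_2 B}})$. The square root cannot be improved. With uniform costs, the longest stall has, with high probability, length $2^{\Theta(\sqrt{n\log n})}$ in the complete network with zero supplies and in the assignment problem. It has length $2^{\Theta(\sqrt n)}$ in the square grid with zero supplies, rooted at its centre. In these lower bounds the starting basis is chosen after the costs. We also show that randomizing the rule does not improve Cunningham's bound: for $2k\le m\le k^2$, both a randomly shuffled arc array and a uniformly random eligible arc give $\Theta(km)$ expected consecutive degenerate pivots in the worst case.

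*Keywords*: Network simplex algorithm; Degeneracy; Strongly feasible basis; Stalling; Smoothed analysis.

## 1 Introduction

A sequence of consecutive degenerate pivots is called a stall. Cunningham [8] showed that strongly feasible bases exclude cycling under every entering rule. He later showed that they still allow exponentially long stalls, and that scanning the arcs cyclically (the LRC rule) prevents this [9]. His argument gives $O(km)$ pivots when the basis has $k$ degenerate arcs. Goldfarb, Hao and Kai [12] obtained $k(k+1)/2$ with another rule, and Dantzig's rule was analysed in [17, 13]. Ahuja et al. [2] obtained $k$ with the help of a negative cycle; see [14, 5] for related results on linear programs. Aghababazadeh and Rostamy-Malkhalifeh [1] start from the remark that, without a condition on the entering arc, a stall is bounded by a binomial coefficient that counts bases. They then try to shorten stalls by storing the arcs in a special order. We do not use their claimed bound, but their paper raises two questions. Is a condition on the entering arc needed for typical costs, or only for contrived ones? Is a special order needed, or would a random order do?

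This paper answers both. Section 3 shows that random costs replace the number $B$ of bases by $2^{\sqrt{2\log_2B}}$, up to a polynomial factor, for all entering rules at once. A similar bound covers the whole run when the supplies are small integers. Section 4 shows that the exponent has the right order at every density. In particular, almost all costs on a complete network or a grid with zero supplies admit a superpolynomial stall from a suitable starting basis. Section 5 shows that the $O(km)$ bound is attained in expectation by the LRC rule with a random order, and also by the Random-Edge rule. In dense networks these rules are therefore cubic in $k$, whereas the rule of [12] is quadratic.

Our cost model is the version of smoothed analysis [18] used by Beier and Vöcking [4]. As is usual for local search, we maximize over starting points and pivots after the costs are drawn. Cornelissen and Manthey [7] proved smoothed lower bounds for the network simplex algorithm that are polynomial in the size and in $\phi$. The superpolynomial bounds of Christ and Yannakakis [6] concern decision processes with stochastic transitions. The closest lower bound is that of Michel and Scott [16], who obtained $2^{\Omega(\sqrt n)}$ steps for a local search for maximum cut on a specially built graph.

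Several tools are borrowed. Union bounds over many independent small improvements appear in [10, 3]. The counter in Section 4.1 is of the kind used by Edmonds and by Cunningham (see [9]). Section 4.2 adapts Lueker's argument for random subset sums [15]. Copies of an arc are used to steer a random rule in [11].

## 2 Strongly feasible bases for the minimum cost flow problem

Consider a connected directed network with $n$ nodes, $m$ arcs and a fixed root, and the problem

$$\min \sum_{(i,j)} c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_j x_{ij}-\sum_j x_{ji}=b_i\ \ \text{for all } i,\qquad x\ge 0 .$$

A basis is a spanning tree. Its *potentials* satisfy $w_i-w_j=c_{ij}$ on tree arcs and vanish at the root. The *gain* of an arc $(i,j)$ is $w_i-w_j-c_{ij}$, and the arc is *eligible* if its gain is positive. A tree arc with zero flow is *degenerate*. A feasible tree is *strongly feasible* if all its degenerate arcs point toward the root.

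Throughout, any eligible arc may enter, and the leaving arc is chosen by Cunningham's rule, which preserves strong feasibility. A *run* is any sequence of such pivots. Logarithms without a base are binary.

Deleting the $k$ degenerate arcs splits the tree into $k+1$ *components*, which depend only on the flow. The following facts are standard [8, 9, 12].

**Property 1:** In a pivot of gain $g$, the potentials of the nodes that the leaving arc separates from the root all change by $g$, or all by $-g$. The other potentials do not change. In a degenerate pivot the change is $-g$.

**Property 2:** Exactly one degenerate tree arc leaves each component other than that of the root. A pivot on $(p,q)$ is degenerate exactly when the tree path from $q$ to the root avoids the component of $p$. In that case $(p,q)$ replaces the degenerate arc leaving this component.

**Property 3:** Potential differences inside a component are constant during a stall. After absorbing them into the costs, we may contract each component to a node. The potential of this node is the cost of its directed tree path to the root.

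If $b=0$, then $k=n-1$ and the strongly feasible trees are the trees directed toward the root. If the costs are also nonnegative, every pivot is degenerate. These are the pivots of the simplex algorithm for shortest paths to the root, so our results apply to that algorithm as well.

For integer supplies we use the perturbation of [17]. Add $1/n$ to the supply of every node except the root, which absorbs the excess, and let $x^T$ be the resulting flow of a tree $T$. A tree arc with $s$ nodes below it gains $s/n$ if it points toward the root, and loses $s/n$ otherwise. Hence

$$x^T_a\ge 1/n\quad\text{for every arc } a \text{ of a strongly feasible tree } T. \tag{1}$$

## 3 The upper bound of consecutive degenerate pivots under random costs

In this section the costs are independent, lie in $[-1,1]$, and have densities at most $\phi$. Thus $\phi\ge1/2$.

The gains of a stall have a small sum, so a long stall contains a stretch in which the potentials hardly move. Many different arcs must enter during this stretch, and all of them have almost zero gain in its first tree. We show that such a tree is unlikely to exist.

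**Lemma 3.1** *Let $T$ be strongly feasible and let $F$ be a set of $j$ arcs outside $T$. Then $T\cup F$ contains at most $2^j$ strongly feasible trees with the same flow as $T$. If the supplies are integers, it contains at most $16^j$ strongly feasible trees altogether.*

**Proof.** By Property 2, a tree with the same flow is determined by the arcs of $F$ that it contains.

For the second claim let $j\ge1$, and repeatedly delete nodes of degree one from $T\cup F$. The deleted arcs belong to every spanning tree. The remaining graph has cycle rank $j$ and minimum degree at least two. It therefore splits into at most $3j$ paths, possibly closed, whose inner nodes have degree two. A spanning tree omits $j$ arcs, at most one from each path.

Along one path, every flow on $T\cup F$ with the perturbed supplies has the form $\alpha_a\pm t$. Here the $\alpha_a$ are constants and the sign is given by the direction of $a$. By (1), an arc omitted by a strongly feasible tree is the unique minimizer of $\alpha_a$ among the arcs of its direction. So each path has at most two candidates, and the number of trees is at most $\binom{3j}{j}2^j\le16^j$. ∎

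Fix a family $\mathcal F$ of $B$ spanning trees, an integer $\beta\ge2$ and a number $G\ge1$, all independent of the costs. Call a run $T_0,\dots,T_M$ *admissible* if:

(i) its trees are distinct members of $\mathcal F$;

(ii) its gains have sum at most $G$;

(iii) for every $s$, every $j\ge0$ and every set $F$ of $j$ arcs, at most $\beta^j$ of its trees lie in $T_s\cup F$.

**Lemma 3.2** *Let $M^*$ be the greatest length of an admissible run. For every integer $J\ge1$,*

$$\Pr\left[M^*\ge 4\phi mG\beta^J\right]\le B\,\beta^{-J(J+1)/2}.$$

*For fixed $\beta$ it follows that $E[M^*]=O\big(\phi mG\,\beta^{\sqrt{2\log_\beta B}}\big)$.*

**Proof.** Take an admissible run with $M\ge4\phi mG\beta^J$. Let $g_i$ be the gain of the pivot from $T_i$ to $T_{i+1}$, and put $\mu=2G/M$.

Choose $s\in\{0,\dots,M\}$ to maximize $\sum_{i<s}(g_i-\mu)$. The maximum is nonnegative, so $\mu s\le G$ and $s\le M/2$. Maximality also gives

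$$g_s+\dots+g_{s+t-1}\le\mu t\qquad(1\le t\le M-s). \tag{2}$$

Let $1\le j\le J$, so that $\beta^{j-1}\le M/2$. By (i) and (iii), the trees $T_s,\dots,T_{s+\beta^{j-1}}$ use at least $j$ arcs outside $T_s$. Suppose that such an arc enters at step $i$. By Property 1, its gain in $T_s$ differs from $g_i$ by at most $g_s+\dots+g_{i-1}$. By (2), this gain has absolute value at most $\mu\beta^{j-1}$. We can therefore choose distinct arcs $a_1,\dots,a_J$ outside $T=T_s$ with

$$|\text{gain of }a_j\text{ in }T|\le\frac{\beta^{\,j-1-J}}{2\phi m}\qquad(1\le j\le J). \tag{3}$$

Now fix $T\in\mathcal F$ and distinct arcs $a_1,\dots,a_J$ outside it, and condition on the costs of $T$. The $J$ gains are independent and have densities at most $\phi$. So (3) has probability at most $m^{-J}\beta^{-J(J+1)/2}$. There are at most $Bm^J$ choices of the tree and the arcs, which proves the first claim.

Let $J_0=\max\{1,\lceil\sqrt{2\log_\beta B}\,\rceil\}$. For $J=J_0+i$ the probability bound is at most $\beta^{-i(i+1)/2}$. Summing the tail over $i\ge0$ proves the second claim. ∎

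**Theorem 3.3** *Let $\tau\le(2m/(n-1))^{n-1}$ be the number of spanning trees. In each statement below, "longest" refers to all starting trees and all entering choices, made with knowledge of the costs.*

*(a) Fix a basic flow, independent of the costs, with $k\ge1$ degenerate arcs and $B\ge1$ strongly feasible trees. Then $B\le(m/k)^k$, and the longest stall at this flow has expected length*

$$O\big(\phi mnk\;2^{\sqrt{2\log B}}\big).$$

*(b) The longest stall over all flows has expected length $O\big(\phi mn^2\,2^{\sqrt{2\log\tau}}\big)$.*

*(c) If the supplies are integers and the positive ones have sum $S$, the longest run has expected length $O\big(\phi mn^2(S+1)\,2^{\sqrt{8\log\tau}}\big)$.*

**Proof.** A spanning tree assigns to each nonroot node an incident arc. A tree in (a) assigns to each of $k$ components an outgoing arc. The bounds on $\tau$ and $B$ follow from the inequality of arithmetic and geometric means.

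Choose one node in each nonroot component. Every pivot of a stall lowers at least one of their potentials by its gain, and raises none. All potentials lie in $[-n,n]$. So the trees are distinct and the gains have sum at most $2nk$. Lemmas 3.1 and 3.2 with $\beta=2$ give (a) and (b).

In (c), a pivot from $T$ to $T'$ on an arc $a$ of gain $g$ satisfies $c\cdot x^{T}-c\cdot x^{T'}=g\,x^{T'}_a\ge g/n$, by (1). Also $|c\cdot x^T|\le n(S+1)$. So the trees are distinct and the gains have sum at most $2n^2(S+1)$. Apply the lemmas with $\beta=16$. ∎

## 4 The long stalls contained in random networks

We first describe a small network with a long stall. We then show that a random network contains paths that reproduce its arc costs with exponential accuracy.

The *least-index rule* stores the arcs in an array and always enters the first eligible one.

### 4.1 The counter

The network $H_L$ has zero supplies, a root, and two nodes $a_j,b_j$ on each level $j=0,\dots,L$. Each node of level $0$ has one arc, to the root. Each node of level $j\ge1$ has arcs to $a_{j-1}$ and $b_{j-1}$. Arcs leaving $a_j$ cost $2^{-j}$, and arcs leaving $b_j$ cost $0$.

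In the starting tree, $a_1$ and $b_1$ point to $a_0$. For $j\ge2$, both nodes of level $j$ point to $b_{j-1}$. The array lists the arcs by their tails, in the order $a_L,b_L,a_{L-1},b_{L-1},\dots$

**Lemma 4.1** *The least-index rule makes $2^{L+1}-2$ pivots on $H_L$. It makes the same pivots if each cost is changed by a constant depending only on the level of its tail, plus an error of at most $2^{-L}/(4L)$.*

**Proof.** Put $D_j=w(a_j)-w(b_j)$. Say that level $j\ge1$ is *at rest* if both its nodes point to the node of level $j-1$ with the lower potential. Then the level has no eligible arc, and $D_j=2^{-j}$.

Suppose that the levels above $j$ are at rest and a pivot on level $j$ reverses the sign of $D_j=\pm2^{-j}$. Both nodes of level $j+1$ then have an eligible arc of gain $2^{-j}$, and the higher levels remain at rest.

The node $a_{j+1}$ pivots first, changing $D_{j+1}$ from $2^{-j-1}$ to $-2^{-j-1}$. By downward induction on $j$, the higher levels then return to rest. Next $b_{j+1}$ pivots, restoring $D_{j+1}=2^{-j-1}$, and the higher levels return to rest again. The number $f(j)$ of these pivots satisfies $f(L)=0$ and $f(j)=2+2f(j+1)$. The starting tree is in the state that follows a reversal of $D_0$, and $f(0)=2^{L+1}-2$.

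Throughout this run, each nontree arc has gain of absolute value at least $2^{1-L}$. The level constants cancel in every gain. A gain involves at most $2L+2$ costs, so the errors change it by at most $2^{-L}$. Hence no sign changes. ∎

### 4.2 The tuning of a path

A *fan* consists of $d$ paths of two arcs with common ends and different middle nodes. Placing $\ell$ fans in series gives $d^\ell$ paths. In the next lemma, $X_{it}$ is the cost of option $t$ in fan $i$. The shifts $\sigma_{it}$ are needed only for the assignment problem.

**Lemma 4.2** *There are constants $0<\kappa\le1$ and $\ell_0$ with the following property. Let $d\ge2$ and $\ell\ge\ell_0$. For $i\le\ell$ and $t\le d$, let $X_{it}=U_{it}+U'_{it}-\sigma_{it}$, where the $U$'s are independent and uniform on $[0,1]$ and the $\sigma_{it}\in[0,1/50]$ are constants. With probability at least $1-e^{-\kappa\ell}$, every $y$ with $|y-\ell|\le\ell/20$ is within $d^{-\kappa\ell}$ of some sum $\sum_iX_{it_i}$.*

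**Proof.** Set aside two *fine* groups of $q=\lfloor\ell/20\rfloor$ fans each. Call the other $\ell'=\ell-2q\ge0.9\ell$ fans *coarse*. Put $I=[-1/8,1/8]$ and $\varepsilon=d^{-\kappa\ell}/2$. We choose $\ell_0$ after $\kappa$, so we may assume $\varepsilon\le1/8$.

*One fine group.* Each $X_{it}$ has density at least $1/4$ on $[1/2,3/2]$. Expose the values $X_{i1}$, and call fan $i$ usable if $X_{i1}\in[3/4,5/4]$. Except with probability $e^{-\Omega(\ell)}$, at least $q/10$ fans are usable. In a usable fan, the differences $Y_t=X_{it}-X_{i1}$ for $t\ge2$ are independent, with density at least $1/4$ on $[-1/4,1/4]$.

Start with $A=[-\varepsilon,\varepsilon]$. For each usable fan in turn, replace $A$ by

$$A'=I\cap\Big(A\cup\bigcup_{t\ge2}(A+Y_t)\Big).$$

Every point of $A$ is always within $\varepsilon$ of a sum of differences, with at most one difference from each fan.

Let $p=|A|/|I|$, $p'=|A'|/|I|$ and $u=\min\{1,(d-1)p\}$. Then $0\le p'-p\le u$. A given point of $I$ lies in $A+Y_t$ with probability at least $p/16$. So, while $p\le3/4$,

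$$E[p'-p]\ge\tfrac14\big(1-e^{-u/16}\big)\ge u/128 .$$

Hence $p'-p\ge u/256$ with conditional probability at least $1/256$. Call this a success.

A success either adds at least $1/256$ to $p$, or multiplies $p$ by at least $1+(d-1)/256\ge d^{1/256}$. Since $\varepsilon\le p\le1$, at most $256(\kappa\ell+2)$ successes can occur. For small $\kappa$, Chernoff's bound therefore shows that $p$ ends above $3/4$, except with probability $e^{-\Omega(\ell)}$.

*Both fine groups.* Let $A_1,A_2$ be the two final sets, and let $z\in I$. The interval $I\cap(z-I)$ has length at least $|I|/2$. Each of $A_1$ and $z-A_2$ misses less than $|I|/4$ of it, so they meet. Thus $I\subseteq A_1+A_2$.

Let $Z$ be the sum of $X_{i1}$ over the fine fans. These fans approximate every point of $Z+I$ within $2\varepsilon$. Also $|Z-2q|\le0.11\ell$.

*The coarse fans.* Use options 1 and 2 only. Without shifts, their maximum and minimum have means $1+7/30$ and $1-7/30$. Except with probability $e^{-\Omega(\ell)}$, the following therefore hold:

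- the smallest coarse sum is at most $0.8\ell'$;
- the largest coarse sum is at least $1.2\ell'$;
- at least 17 coarse fans have $|X_{i1}-X_{i2}|\in[1/8,1/4]$.

The sums from 17 such fans span a length of at least $17/8$, with gaps of at most $1/4$. In every other fan the two options differ by less than $17/8$, so adding these fans one at a time creates no larger gap. Thus every point of $[0.8\ell',1.2\ell']$ is within $1/8$ of a coarse sum.

Finally, $|y-Z-\ell'|\le0.16\ell\le0.2\ell'$. Choose a coarse sum within $1/8$ of $y-Z$, and use the fine fans for the remainder. Decreasing $\kappa$ if necessary gives the stated probability. ∎

### 4.3 The lower bound of consecutive degenerate pivots

**Theorem 4.3** *Let the costs be independent and uniform on $[0,1]$. Each bound below holds with probability tending to one as the number of nodes grows.*

*(a) For $2k\le m\le k^2$ there is a fixed simple network, with $k+1$ nodes, at most $m$ arcs and zero supplies, whose longest stall has length $2^{\Theta(\sqrt{k\log(m/k)})}$.*

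*(b) In the complete directed network with $n$ nodes and zero supplies, the longest stall has length $2^{\Theta(\sqrt{n\log n})}$.*

*(c) In the $s\times s$ grid with $s$ odd, arcs in both directions, zero supplies and the root at the centre, the longest stall has length $2^{\Theta(s)}$.*

*(d) In the $n\times n$ assignment problem, rooted at a demand node, the longest stall and the longest run both have length $2^{\Theta(\sqrt{n\log n})}$.*

*In (a), (b) and (c), the lower bound is attained by the least-index rule with an array that does not depend on the costs. The starting tree does depend on them.*

**Proof.** The upper bounds follow from Theorem 3.3 and Markov's inequality.

For the lower bounds we represent each arc of $H_L$ by a directed path whose first arc is fixed in advance. The paths will be internally disjoint, except that paths with the same head may share a final segment. Their costs will satisfy the hypothesis of Lemma 4.1.

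Given such paths, form the starting tree as follows. Inner nodes point along their paths. The nodes of $H_L$ use the first arcs prescribed by the starting tree of $H_L$. All other nodes are joined to these by a directed forest. Put the first arcs at the front of the array, in the order used for $H_L$. The gain of a first arc equals the gain of the arc that its path represents. So the rule makes $2^{L+1}-2$ degenerate pivots before any other arc enters.

**Case (a).** Let $\gamma>0$ be a small constant, and put

$$d=\big\lfloor\min\{m/k,\sqrt k\}\big\rfloor,\qquad \ell=\big\lceil\gamma\sqrt{k/\log d}\,\big\rceil,\qquad L=\big\lfloor\tfrac12\kappa\ell\log d\big\rfloor .$$

Then $L=\Theta(\sqrt{k\log(m/k)})$. For large $k$ we also have $d^{-\kappa\ell}\le2^{-2L}\le2^{-L}/(4L)$.

For each arc $(u,v)$ of $H_L$, create new nodes $h_0,\dots,h_\ell$ and arcs $(u,h_0)$ and $(h_\ell,v)$. Divide these $4L+2$ chains into $\lceil(4L+2)/d\rceil$ groups of at most $d$. For each group and each $i=1,\dots,\ell$, create a pool of $2d$ nodes. For every chain in the group and every node $p$ in this pool, add the arcs $(h_{i-1},p)$ and $(p,h_i)$.

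This uses $O(\ell(L+d))=O(\gamma k)$ nodes and $O(d\ell L)=O(\gamma^2m)$ arcs. For small $\gamma$ we can fill up to $k+1$ nodes, joining each new node to the root, without exceeding $m$ arcs.

Process the chains one at a time. Each pool of the current chain still has $d$ unused nodes, which form a fan. The arcs of these fans belong to this chain only, so their costs have not been exposed. We want a path whose cost is $\ell$ plus the cost of $(u,v)$ in $H_L$. This requires a fan sum within 3 of $\ell$, and Lemma 4.2 supplies it with error at most $d^{-\kappa\ell}$. The total failure probability is at most $(4L+2)e^{-\kappa\ell}=o(1)$.

**Case (b).** The complete network contains the network of (a) with $k=n-1$ and $m=k^2$.

**Case (c).** Put $R=\lfloor s/30\rfloor$ and $L=\lfloor\kappa R/2\rfloor$. We first draw $H_L$ in an auxiliary grid $\mathbb Z^2$, with the root at the origin.

Let $Q_j$ be the square $\max\{|x|,|y|\}=R+j$. Place $a_j$ and $b_j$ where $Q_j$ meets the horizontal axis if $j$ is even, and the vertical axis if $j$ is odd. The two arcs of level $0$ run along the axis to the origin and have $\ell=R$ edges. Each arc leaving level $j\ge1$ follows a quarter of $Q_j$, with $\ell=2(R+j)$ edges, and then takes one step inward. Only these inward steps are shared.

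Map $(x,y)$ to $(3x-3y,\,3x+3y)$. For large $s$ the image lies in the given grid. Each auxiliary edge becomes a diagonal across three unit squares. In each of its two end squares, fix the route through the neighbour of the endpoint that lies clockwise from the diagonal. Different edges then use different nodes, apart from their endpoints. The middle square is a fan with $d=2$. For the inward steps, fix a route through the middle square too.

Each arc of $H_L$ now consists of $\ell\ge R$ fans and $4\ell+O(1)$ fixed arcs, where $\ell$ depends only on the level. By Hoeffding's inequality, the fixed arcs have total cost within $\ell/40$ of $2\ell$, except with probability $e^{-\Omega(\ell)}$. Lemma 4.2 then gives a path whose cost is $3\ell$ plus the cost in $H_L$, with error at most $2^{-\kappa R}\le2^{-L}/(4L)$. A union bound over the $4L+2$ arcs finishes this case.

**Case (d).** Take the identity assignment, whose components are the matched pairs. After contraction, the network is complete and the arc $(u,v)$ costs $c_{uv}-c_{vv}$. Expose the diagonal costs. With probability $1-o(1)$, at least $n/200$ indices $v$ have $c_{vv}\le1/100$. Apply the construction of (b) to these components and the root component. Each option of a fan is shifted by at most $1/50$, as Lemma 4.2 permits. Since $H_L$ is acyclic, Property 2 shows that the pivots are degenerate. ∎

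**Remark 4.4** The dependence on the costs can be moved from the starting tree to the entering choices. In (a), (b) and (c), start from artificial arcs of large cost from every node to the root. The arcs of the tree constructed above can then be entered in order of increasing depth, and the long stall follows.

**Remark 4.5** The power of $\phi$ in Theorem 3.3 cannot be lowered. Draw each cost of $H_L$ uniformly from the interval of length $2^{-L}/(4L)$ that ends at its nominal value. Then $\phi=4L2^L$ and the stall has length $\phi^{1-o(1)}$, while the other factors in the bound are $\phi^{o(1)}$.

## 5 The random order in one dimensional array and the Random-Edge rule

Now the costs are fixed and the rule is random. The *shuffled LRC rule* stores the arcs in a uniformly random order, scans this array cyclically, and enters each arc that it finds eligible. *Random-Edge* enters a uniformly random eligible arc.

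Both rules can be described in continuous time. Each arc is *inspected* at certain times and enters if it is then eligible. For Random-Edge, these times form independent Poisson processes of rate one. For shuffled LRC, arc $a$ is inspected at $U_a,U_a+1,\dots$, where the $U_a$ are independent and uniform on $[0,1)$.

A *bundle of rate* $\rho$, for an integer $\rho\ge2$, is a set of parallel arcs of equal cost. It has $\rho$ arcs for Random-Edge and $\rho-1$ arcs for shuffled LRC. From any given time, the wait until one of its arcs is inspected has mean $1/\rho$ and variance at most $1/\rho^2$. Its distribution does not depend on the starting time. Consequently, successive waits for distinct bundles are independent.

### 5.1 The timed counter

We use the counter of Section 4.1 with the levels numbered in reverse, and with delays in place of the least-index priorities. The supplies are zero. Let $K$ be a large integer and let $\omega=2^J$ with $J\ge1$. For $1\le j\le J$ put

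$$P_j=\frac{2^j}{\omega}\Big(2-\frac1j\Big)<2 .$$

For $j<J$ put

$$s_j=P_{j+1}-2P_j,\qquad \rho_j=\big\lceil10^4j^6/P_j\big\rceil,\qquad \lambda_j=\big\lceil\rho_j(P_j+s_j/4)\big\rceil .$$

Since $s_j=2^{j+1}/(\omega j(j+1))$, we have $P_j/(2j^2)\le s_j\le P_j$. The network has three parts.

*The driver.* Let $p_0$ be the root. Each of the nodes $p_1,\dots,p_{40K},a_J,b_J$ starts on an arc of cost $(K+1)\omega$ to the root. Each $p_i$ has a bundle of rate 2 and cost 0 to $p_{i-1}$. For $q=1,\dots,K$ there is a bundle of rate 2 and cost $(K-q)\omega$ into $p_{40q}$, called tap $q$. Its tail is $a_J$ for odd $q$, and $b_J$ for even $q$.

*Level $j$, for $1\le j<J$.* The node $a_j$ has bundles of cost $2^j$ to $a_{j+1}$ and $b_{j+1}$. The node $b_j$ is the middle node of a new path of $2\lambda_j$ edges between $a_{j+1}$ and $b_{j+1}$. Every inner node of this path has bundles of cost 0 to its two neighbours. All these bundles have rate $\rho_j$.

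*The followers.* There are $K$ further nodes, each with bundles of rate $\omega$ and cost 0 to $a_1$ and $b_1$.

Outside the driver, the starting tree is arbitrary.

To make the network simple, give each head as many copies as its largest incoming bundle has arcs. Join each copy to the head by a single arc of cost 0, and send the arcs of a bundle to distinct copies. This does not affect the pivots. Since

$$\sum_j\lambda_j\rho_j=O\Big(\omega\sum_j j^{12}2^{-j}\Big)=O(\omega),$$

the network has $O(K+\omega)$ nodes and $O(K\omega)$ arcs.

Put $D_j=w(a_j)-w(b_j)$. A *clean switch* of pair $j$ is a time $t\ge P_j$ such that $D_j$ equals one of $\pm2^j$ throughout $(t-P_j,t)$, and the other throughout $(t,t+P_j)$. Let $N_j$ be the number of clean switches of pair $j$.

**Lemma 5.1** $E[N_J]\ge(K-3)/2$.

**Proof.** The nodes $p_i$ fall to potential 0 in order. Let $t_q$ be the time at which $p_{40q}$ does so. Tap $q$ is not eligible before $t_q$.

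Fix $q$ with $3\le q<K$. By Markov's inequality, with probability at least $3/4$ each tap $i\in\{q-2,q-1,q\}$ is inspected within time 6 after $t_i$. The gaps $t_q-t_{q-1}$ and $t_{q+1}-t_q$ have mean 20 and variance at most 10. By Chebyshev's inequality, both exceed 8 with probability at least $3/4$.

Suppose that both events hold. Tap $q$ then enters at a time $t\in[t_q,t_q+6]$. Its tail has potential $(K-q+2)\omega$ on $(t_{q-1}+6,t)$, and $(K-q)\omega$ on $(t,t_{q+1})$. The other node of the pair has potential $(K-q+1)\omega$ on both intervals. Both intervals are longer than $2>P_J$, so $t$ is a clean switch. ∎

**Lemma 5.2** *For $j<J$, $\;E[N_j]\ge2\big(1-\frac1{4j^2}\big)E[N_{j+1}]$.*

**Proof.** Condition on all inspection times in the driver and in the levels above $j$. They determine $D_{j+1}$ at all times, and they are independent of the inspection times in level $j$.

Fix a clean switch $t$ of pair $j+1$. Let $y$ be the node of this pair with the lower potential before $t$, and let $x$ be the other. Write $P,s,\rho,\lambda$ for $P_j,s_j,\rho_j,\lambda_j$. Consider five events, defined by the inspection times of level $j$ alone.

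1. Starting at $t-P_{j+1}$, the bundle from $a_j$ to $y$ is inspected within time $s/8$.
2. Starting at $t-P_{j+1}$, the first $\lambda$ path bundles directed toward $y$, counted from $y$, are inspected successively within time $P+s/2$.
3. The other $\lambda-1$ such bundles are then inspected successively within a further time $P+s/2$.
4. Starting at $t$, the wait $\alpha$ for the bundle from $a_j$ to $x$ is less than $s/8$.
5. Starting at $t$, the total wait $\theta$ for the first $\lambda$ path bundles directed toward $x$, counted from $x$, lies in $(P+s/8,\,P+s/2)$.

A sum of $\lambda$ waits has mean in $[P+s/4,\,P+3s/8]$ and variance at most $2P/\rho$. By Chebyshev's inequality, each of events 2, 3 and 5 fails with probability at most

$$\frac{128P}{\rho s^2}\le\frac{512}{10^4j^2}.$$

By Markov's inequality, each of events 1 and 4 fails with probability at most $16/(10^4j^4)$. So all five hold with probability at least $1-1/(4j^2)$. Suppose that they do.

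While $D_{j+1}$ is constant, potentials in level $j$, measured relative to $y$, can only fall. On $(t-P_{j+1},t)$, each successive inspection in events 2 and 3 leaves its tail at the potential of $y$, which is the least possible. This holds whatever the earlier state was. Since $P_{j+1}=2P+s$, both $a_j$ and $b_j$ hang from $y$ by time $t-P$, and then $D_j=2^j$. By time $t$, the whole path points toward $y$.

The switch at $t$ does not change $D_j$. At time $t+\alpha$ the node $a_j$ moves to $x$ with gain $2^{j+1}$, so $D_j$ becomes $-2^j$. The path turns toward $x$ one node at a time, starting at the end next to $x$, since none of its other bundles is eligible. The node $b_j$ turns at time $t+\theta$, and $D_j$ returns to $2^j$.

We have $\theta-\alpha>P$ and $\theta+P<P_{j+1}$. Hence $t+\alpha$ and $t+\theta$ are clean switches of pair $j$. Clean switches of pair $j+1$ are at least $P_{j+1}$ apart, so no switch is counted twice. Taking expectations proves the lemma. ∎

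### 5.2 The exact order of consecutive degenerate pivots

**Theorem 5.3** *Consider either the shuffled LRC rule or Random-Edge. In a network with $m$ arcs, a stall from a tree with $k$ degenerate arcs has expected length at most $(k+1)m$. For all large $k$ and $2k\le m\le k^2$, there are a simple network with $k+1$ nodes, at most $m$ arcs, zero supplies and integer costs in $[0,m]$, and a starting tree, for which the expected length is $\Omega(km)$.*

**Proof.** The upper bound is Cunningham's argument [9]. Contract the components as in Property 3. While the stall lasts, potentials only fall, and an inspection of $(p,q)$ leaves $w_p\le c_{pq}+w_q$.

**Case 1:** There is no negative cycle. Once the $k$ arcs of a shortest path tree have been inspected in order of increasing depth, all potentials equal the distances to the root. No arc is then eligible.

**Case 2:** There is a negative cycle. Then some walk of $k+1$ arcs to the root is cheaper than all walks with fewer arcs from the same node. Otherwise the least costs of walks with at most $k$ arcs would be potentials with no eligible arc. The stall cannot survive successive inspections of the arcs of this walk, starting at its root end, because potentials are costs of simple paths.

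In both cases the stall ends once at most $k+1$ specified arcs have been inspected in order. This takes at most $(k+1)m$ inspections in expectation.

For the lower bound, use the network of Section 5.1. Since $\sum_j1/(4j^2)<1/2$, Lemmas 5.1 and 5.2 give

$$E[N_1]\ge 2^{J-1}\cdot\frac12\cdot\frac{K-3}{2}=\frac{\omega(K-3)}8 .$$

Fix a clean switch $t$ of pair 1 and a follower. The follower pivots in $(t,t+P_1)$ if its bundle to the previously lower node is inspected in $(t-P_1,t)$, and its other bundle is inspected in $(t,t+P_1)$. These two events are independent. Since $P_1=2/\omega$, each has probability at least $1/2$. The expected number of pivots is therefore at least $K\,E[N_1]/4=\Omega(K^2\omega)$, and all of them are degenerate.

Finally, let $\gamma>0$ be a small constant. Take $K=\lfloor\gamma k\rfloor$, and let $\omega$ be the largest power of two not exceeding $\max\{2,\gamma m/k\}$. Fill up to $k+1$ nodes by joining new nodes to the root at cost 0. The network meets the stated limits, and $K^2\omega=\Omega(km)$. ∎

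## 6 Conclusion

Random costs with polynomially bounded densities remove exponential stalling from the network simplex algorithm with strongly feasible bases, whatever the entering rule. They do not remove superpolynomial stalling, which remains possible for almost all costs on complete networks and grids with zero supplies, and on assignment problems. A polynomial guarantee from every starting basis therefore needs a condition on the entering arc even for typical costs. Among such conditions, a random arc order and a random eligible arc do no better in the worst case than Cunningham's $O(km)$ bound.

Two questions remain open. Theorem 4.3 does not determine the constant in the exponent. It also does not show that the least-index rule has superpolynomial stalls under random costs when the array and the starting tree are both fixed before the costs are drawn.
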